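# Learning Monotone Concepts via Counting Antichains

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study least squares estimation of a coordinate-wise monotone regression function of two variables. Gamarnik's consistency theorem bounds the probability of a large $L_2$ error when the input has a continuous positive density. We give a short proof of this theorem in a stronger form. Every level set of the estimate is generated by an antichain of sample points, and the theorem follows by summing Hoeffding's bound over these antichains. The proof uses no $\epsilon$-nets, symmetrization, recursion or uniform convergence theorem. The same count shows that the expected VC entropy of monotone functions grows subexponentially and, for binary outputs, superpolynomially.

## 1 INTRODUCTION

Let an input $X\in[0,1]^2$ and an output $Y\in[b_1,b_2]$ be related by

$$Y=f(X)+\psi,\qquad E[\psi\mid X]=0,$$

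where $f$ is non-decreasing in each coordinate and need not be continuous. Let $\hat f^n$ be the monotone least squares estimate of $f$ from $n$ independent observations. The main theorem of Gamarnik [1, Theorem 2] assumes that $X$ has a continuous positive density. It states that there is a constant $\beta$ such that, for all $\epsilon>0$ and all $n$,

$$\Pr\Big\{\|\hat f^n-f\|_2^2>\epsilon\Big\}\le \beta\exp\Big(\Big\lceil \frac{4(b_2-b_1)}{\epsilon}\Big\rceil\sqrt{\gamma n}-\frac{\epsilon^2n}{256(b_2-b_1)^4}\Big).\tag{1}$$

The constant $\gamma$, defined in Section 3, measures the dependence between the two coordinates of $X$.

The argument in [1] imports a uniform convergence theorem stated in terms of $\epsilon$-nets. It bounds the nets by the number of monotone labelings of the sample, and reduces many labels to two. It then derives a recursion over sub-rectangles and analyzes it by a Taylor expansion. For uniform inputs in any dimension, Gamarnik and Gaudio [2] replace the recursion by a count of monotone partitions of a grid, but keep the nets and the uniform convergence theorem. A related count for monotone sets in the plane appears in Devroye, Györfi and Lugosi [3, Chapter 13]. For Gaussian noise, Han, Wang, Chatterjee and Samworth [4] and Han [5] use heavier empirical process theory to obtain the sharper rate $n^{-1/2}$ for the squared error, up to logarithms. We do not pursue that rate.

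In this paper we prove (1), with $\beta=1$, by two direct computations. The first bounds the error probability by a weighted count of the antichains in the sample. The second estimates that count. Apart from elementary probability, we use only Hoeffding's lemma [6]: if $W$ has mean zero and takes values in an interval of length $l$, then

$$E[e^{\lambda W}]\le e^{\lambda^2l^2/8}\quad\text{for all real }\lambda.\tag{2}$$

Several ideas in the proof are known.

- Writing the squared loss as an integral over levels is the mixture representation of Ehm, Gneiting, Jordan and Krüger [7], applied to monotone regression in [8]. Han [5] also reduces monotone functions to monotone sets.
- Conditioning on the sample points that describe a hypothesis is the compression argument of Littlestone and Warmuth [9].
- For independent coordinates, our count is the classical first moment computation for monotone subsequences of a random permutation. See Hammersley [10] and Lifschitz and Pittel [11].
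- The size of the largest antichain appears as a condition for consistency in Henzi, Ziegel and Gneiting [12].

Our contribution is to combine the first three ideas, weighting each candidate compression set by the probability that it is an antichain, and to treat dependent coordinates by cutting the square into strips.

Section 2 recalls the algorithm and describes the level sets of its output. Section 3 states the results, whose proofs are collected in the Appendix. The proof of (1) consists of Propositions 1, 2 and 3 and a substitution.

## 2 THE MODEL AND THE LEVEL SETS OF THE ESTIMATE

Let $\mathcal D$ be an interval or the unit square. Write $x\prec x'$ if each coordinate of $x$ is at most the corresponding coordinate of $x'$. The pairs $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ are independent with a common distribution $H$ on $\mathcal D\times[b_1,b_2]$, where $b_1<b_2$. We put $\|g\|_2^2=\int g(x)^2\,dH$.

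**Assumption.** The regression function $f:\mathcal D\to[b_1,b_2]$, $f(x)=E[Y\mid X=x]$, satisfies $f(x)\le f(x')$ whenever $x\prec x'$.

The estimate $\hat f=\hat f^n$ of [1] is computed as follows.

**Monotone Regression Algorithm**

**Step 1.** Choose $\hat f_1,\dots,\hat f_n$ to minimize $\sum_i(Y_i-\hat f_i)^2$, subject to $\hat f_i\le\hat f_j$ whenever $X_i\prec X_j$.

**Step 2.** Put $\hat f(x)=\max\{\hat f_i:X_i\prec x\}$, where the maximum of the empty set is $b_1$.

Call a set $I\subseteq\{1,\dots,n\}$, possibly empty, an *antichain* if $X_i\prec X_j$ holds for no two distinct $i,j\in I$. For any $I$, let

$$U_I=\{x\in\mathcal D: X_i\prec x\text{ for some }i\in I\}.$$

Both the set $U_I$ and the event that $I$ is an antichain depend only on the observations indexed by $I$.

**Proposition 1** *The estimate $\hat f$ takes values in $[b_1,b_2]$ and satisfies*

$$\sum_{i=1}^n(Y_i-\hat f(X_i))^2\le\sum_{i=1}^n(Y_i-f(X_i))^2.\tag{3}$$

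*For each $t\in[b_1,b_2]$, the level set $\{\hat f>t\}$ equals $U_I$ for some antichain $I$.*

**Proof:** Truncation to $[b_1,b_2]$ preserves the constraints and strictly improves any value outside this interval. Hence all $\hat f_i$ lie in $[b_1,b_2]$. The constraints give $\hat f(X_i)=\hat f_i$, and the vector $(f(X_i))_i$ is feasible, so (3) holds.

By Step 2, $\{\hat f>t\}=U_J$ for $J=\{i:\hat f_i>t\}$. Take a smallest $I$ with $U_I=U_J$. If $X_i\prec X_j$ for distinct $i,j\in I$, then $j$ could be removed. So $I$ is an antichain. $\square$

**Remark.** For the empty maximum in Step 2, [1] allows $-\infty$ or a known lower bound on $f$. The first choice makes the $L_2$ error infinite, and the analysis in [1] concerns estimates with values in $[b_1,b_2]$. Replacing $b_1$ by any other lower bound in $[b_1,\inf f]$ can only decrease $|\hat f-f|$. Our theorems therefore cover all these choices.

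## 3 EXPECTED NUMBER OF ANTICHAINS AND CONVERGENCE RESULTS

The following quantity takes the place of the VC entropy in our analysis.

**Definition 1** *For $z>0$, the expected weighted number of antichains is*

$$A_n(z)=\sum_{I\subseteq\{1,\dots,n\}}z^{|I|}\Pr\{I\text{ is an antichain}\}.$$

Its value at $z=e$ controls the error, whatever the distribution of the input.

**Proposition 2** *Let $[b_1,b_2]=[0,1]$. For all $\epsilon>0$ and all $n$,*

$$\Pr\Big\{\|\hat f^n-f\|_2^2>\epsilon\Big\}\le A_n(e)\,e^{-\epsilon^2n/8}.$$

On a line, an antichain has at most one element. This already gives a sharper form of [1, Theorem 1].

**Theorem 1** *Let $\mathcal D$ be an interval, let $Y\in[b_1,b_2]$, and let $f$ be non-decreasing. For any distribution of $X$, all $\epsilon>0$ and all $n$,*

$$\Pr\Big\{\|\hat f^n-f\|_2^2>\epsilon\Big\}\le(1+en)\exp\Big(-\frac{\epsilon^2n}{8(b_2-b_1)^4}\Big).$$

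Now let $X=(X^1,X^2)$ have a continuous positive density $h(u,v)$ on $[0,1]^2$. Write $h(v\mid\cdot)$ for the conditional densities of $X^2$. Following [1], set

$$\gamma=\sup_{0\le u\le u'\le1,\ 0\le v\le1}\frac{h(v\mid X^1=u)}{h(v\mid u\le X^1\le u')}.\tag{4}$$

This is finite because $h$ is bounded above and away from zero.

**Proposition 3** *If $X$ has a continuous positive density on $[0,1]^2$, then for all $z>0$ and all $n$,*

$$A_n(z)\le e^{7\sqrt{z\gamma n}}.$$

Propositions 2 and 3 give the main result.

**Theorem 2** *Let $X$ have a continuous positive density on $[0,1]^2$, let $Y\in[b_1,b_2]$, and let $f(x)=E[Y\mid X=x]$ be coordinate-wise non-decreasing. For all $\epsilon>0$ and all $n$,*

$$\Pr\Big\{\|\hat f^n-f\|_2^2>\epsilon\Big\}\le\exp\Big(12\sqrt{\gamma n}-\frac{\epsilon^2n}{8(b_2-b_1)^4}\Big).\tag{5}$$

*Consequently (1) holds with $\beta=1$, and $\|\hat f^n-f\|_2\to0$ almost surely.*

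**Remark.** The positive term in the exponent of (5) does not depend on $\epsilon$. Thus (5) is informative for $\epsilon$ down to order $n^{-1/4}$, whereas (1) requires $\epsilon$ of order at least $n^{-1/6}$.

Although Theorem 2 does not need it, the growth rate of the VC entropy studied in [1] follows from the same count. We recall the definitions for $[b_1,b_2]=[0,1]$. The *expected labeling number* $L(m,n,H)$ is the expected number of non-decreasing maps $\{X_1,\dots,X_n\}\to\{1,\dots,m\}$. Let $\Im$ be the class of coordinate-wise non-decreasing functions $g:\mathcal D\to[0,1]$. The *expected VC entropy* $N^\Im(\epsilon,n)$ is the expectation of the least number of open $\epsilon$-balls, in the maximum norm, that cover the loss vectors $\big((Y_i-g(X_i))^2\big)_{i\le n}$, $g\in\Im$.

**Proposition 4** *Let $X$ have a continuous positive density $h$ on $[0,1]^2$, let $Y\in[0,1]$, and put $c=\min h$. For all $m\ge2$, $\epsilon>0$ and $n$,*

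$$2^{\sqrt{cn}-2}\le L(m,n,H)\le e^{7(m-1)\sqrt{\gamma n}},\qquad N^\Im(\epsilon,n)\le e^{7\sqrt{\gamma n}/\epsilon}.$$

*If $Y\in\{0,1\}$ and $\epsilon\le1/2$, then also $N^\Im(\epsilon,n)\ge2^{\sqrt{cn}-2}$.*

**Remark.** An intermediate step in [1], inequality (14) there, asserts an upper bound on $L(m,n,H)$ with $2m$ in place of $7(m-1)$. We neither claim nor need that constant.

## 4 CONCLUSION

The level sets of the monotone least squares estimate are described by antichains of the sample, and a random planar sample has few antichains. These two facts give the consistency theorem of [1] with explicit constants and a better dependence on $\epsilon$. The geometry of the square enters the proof only through Proposition 3, so a subexponential bound on $A_n(e)$ gives consistency for any other input distribution as well.

## 5 APPENDIX

**Proof of Proposition 2:** Since $|\hat f-f|\le1$, we may assume $\epsilon<1$. For $t\in[0,1]$ and a measurable set $U\subseteq\mathcal D$, define

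$$\ell_{t,U}(x,y)=2(t-y)\big(\mathbf 1\{x\in U\}-\mathbf 1\{f(x)>t\}\big)\in[-2,2],$$

$$S(t,U)=\sum_{i=1}^n\Big(\int\ell_{t,U}\,dH-\ell_{t,U}(X_i,Y_i)\Big).$$

Because $\int_0^a2(t-y)\,dt=(y-a)^2-y^2$, we have

$$\int_0^1\ell_{t,\{\hat f>t\}}(x,y)\,dt=(y-\hat f(x))^2-(y-f(x))^2.$$

The integral of the right side with respect to $H$ is $\|\hat f-f\|_2^2$, since $f(X)=E[Y\mid X]$. Its sum over the sample is at most zero, by (3). Therefore

$$n\|\hat f-f\|_2^2\le\int_0^1S(t,\{\hat f>t\})\,dt.$$

Put $\lambda=\epsilon/4$. By Proposition 1, each set $\{\hat f>t\}$ is $U_I$ for some antichain $I$. Jensen's inequality then gives

$$e^{\lambda n\|\hat f-f\|_2^2}\le\int_0^1e^{\lambda S(t,\{\hat f>t\})}\,dt\le\int_0^1\sum_I\mathbf 1\{I\text{ is an antichain}\}\,e^{\lambda S(t,U_I)}\,dt.\tag{6}$$

Fix $t$ and $I$, and condition on the observations indexed by $I$. This determines the indicator and the set $U_I$. Each term of $S(t,U_I)$ with $i\in I$ is at most $4$, so these terms contribute a factor of at most $e^{4\lambda|I|}\le e^{|I|}$. The other terms are conditionally independent, have mean zero, and lie in an interval of length $4$. By (2), each contributes a factor of at most $e^{2\lambda^2}$ to the conditional expectation.

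Taking expectations in (6), we obtain

$$E\big[e^{\lambda n\|\hat f-f\|_2^2}\big]\le A_n(e)\,e^{2\lambda^2n}.$$

Markov's inequality finishes the proof, since $2\lambda^2-\lambda\epsilon=-\epsilon^2/8$. $\square$

**Proof of Proposition 3:** Consider first $k$ independent points drawn from a product density. They form an antichain with probability $1/k!$. Indeed, after sorting by the first coordinate, the $k!$ orders of the second coordinates are equally likely, and only the decreasing order gives an antichain. We now dominate $h$ by a multiple of a product density on each of a sequence of strips.

Applying the distribution function of $X^1$ to the first coordinate changes neither the antichains nor $\gamma$. We may therefore assume that $X^1$ is uniform. For $j\ge0$, let $u_j=1-2^{-j}$ and $R_j=[u_j,u_{j+1})\times[0,1]$. For $(u,v)\in R_j$, taking $u'=1$ in (4) gives

$$h(u,v)\le\frac{\gamma}{1-u}\int_u^1h(s,v)\,ds\le\gamma\,2^{j+1}\int_{u_j}^1h(s,v)\,ds.$$

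The last expression does not depend on $u$, and its integral over $R_j$ is $\gamma2^{-j}$. So it is $\gamma2^{-j}$ times a product probability density on $R_j$. Hence, for a fixed index set $I$ of size $k$,

$$\Pr\{I\text{ is an antichain and }X_i\in R_j\text{ for all }i\in I\}\le\frac{(\gamma2^{-j})^k}{k!}.\tag{7}$$

Almost surely, the strips split every antichain into disjoint antichains $I_0,I_1,\dots$, where the points of $I_j$ lie in $R_j$. There are at most $\prod_jn^{k_j}/k_j!$ sequences of disjoint index sets with sizes $k_0,k_1,\dots$. For disjoint index sets, the events in (7) are independent. Summing over the sizes,

$$A_n(z)\le\prod_{j\ge0}\sum_{k\ge0}\frac{(z\gamma n2^{-j})^k}{(k!)^2}\le\prod_{j\ge0}e^{2\sqrt{z\gamma n2^{-j}}}\le e^{7\sqrt{z\gamma n}}.$$

Here we used $\sum_ka^k/(k!)^2\le\big(\sum_ka^{k/2}/k!\big)^2=e^{2\sqrt a}$ and $2\sum_{j\ge0}2^{-j/2}=4+2\sqrt2<7$. $\square$

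**Proof of Theorems 1 and 2:** The algorithm commutes with the map $y\mapsto(y-b_1)/(b_2-b_1)$. So Proposition 2 holds for a general range, with $\epsilon/(b_2-b_1)^2$ in place of $\epsilon$ on the right side.

On an interval $A_n(e)=1+en$, which proves Theorem 1. On the square, Proposition 3 and $7\sqrt e<12$ give (5).

Let $p$ be the probability in (5). Since $0\le p\le1$,

$$p\le p^{1/32}\le\exp\Big(\frac38\sqrt{\gamma n}-\frac{\epsilon^2n}{256(b_2-b_1)^4}\Big).$$

The ceiling in (1) is at least $1$, so (1) holds with $\beta=1$. For each $\epsilon>0$ the right side of (5) is summable in $n$, and the Borel–Cantelli lemma gives almost sure convergence. $\square$

**Proof of Proposition 4:** The sample points are almost surely distinct. Given a non-decreasing labeling, let $I_r$ index the minimal points among those labeled $r$, for $r=2,\dots,m$. These are disjoint antichains. They determine the labeling: the label of $X_i$ is the largest $r$ with $X_i\in U_{I_r}$, or $1$ if there is no such $r$. By independence for disjoint index sets and Proposition 3,

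$$L(m,n,H)\le A_n(1)^{m-1}\le e^{7(m-1)\sqrt{\gamma n}}.$$

This also holds trivially for $m=1$.

Now take $m=\lfloor1/\epsilon\rfloor+1$, and cut $[0,1]$ into $m$ equal intervals. Round the values of $g\in\Im$ to the midpoints of these intervals. Rounding preserves monotonicity and changes each squared loss by at most $1/m<\epsilon$. Thus $N^\Im(\epsilon,n)\le L(m,n,H)\le e^{7\sqrt{\gamma n}/\epsilon}$.

For the lower bounds, note that an antichain $I$ indexes exactly the minimal sample points of $U_I$. The indicators of the sets $U_I$ therefore differ on the sample, and $L(m,n,H)\ge A_n(1)$ for $m\ge2$. If $Y\in\{0,1\}$, these indicators have distinct loss vectors in $\{0,1\}^n$. No two of these vectors lie in one open ball of radius $\epsilon\le1/2$, so $N^\Im(\epsilon,n)\ge A_n(1)$ as well.

Finally, $h\ge c$ implies that $k$ given sample points form an antichain with probability at least $c^k/k!$. Take $k=\lfloor\sqrt{cn}/2\rfloor$, which is at most $n$ because $c\le1$. If $k\ge1$, then

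$$A_n(1)\ge\binom nk\frac{c^k}{k!}\ge\Big(\frac{cn}{k^2}\Big)^k\ge4^k\ge2^{\sqrt{cn}-2}.$$

If $k=0$, the same bound follows from $A_n(1)\ge1$. $\square$
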